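# The No Free Lunch Horizon in Finite Measures of Intelligence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long a test must last to distinguish agents when all $n$-state environments have equal weight. The answer is $n^{16/25}$ steps, up to a constant factor. In much shorter tests all agents have asymptotically the same measured intelligence, even if they see the environment's state. In much longer tests, an efficient agent that sees only outputs and cannot reset the environment scores a constant amount above the average reward. Its score is asymptotically optimal for tests of length $o(n)$. With rewards 0 and 1, the best score rises from 1/2 to 1.

**Keywords:** no free lunch theorem, intelligence measures, random automata, reinforcement learning

## 1. Introduction

Hibbard adapted Legg's and Hutter's measure of intelligence to environments that are finite state machines (FSMs) (Legg and Hutter, 2006; Hibbard, 2009). He proved that all agents tie if machines of equal size have equal weight and no machine can repeat a state. From this analog of the No Free Lunch Theorem (Wolpert and Macready, 1997) he concluded that unequal weights are necessary. He also asked how measured intelligence is distributed under reasonable weightings. This paper finds the range of measured intelligence under equal weights on all machines of each size. States begin to repeat after about $n^{1/2}$ steps, and visiting most states takes order $n$ steps. The tie breaks between these scales, at $n^{16/25}$.

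The next section states the result and the third section analyzes repeated states. The fourth section proves the limits that apply to all agents. The fifth section shows how to navigate a machine whose states are hidden, and the sixth constructs an agent that meets the limits.

## 2. A Finite Measure of Intelligence

Fix finite sets $A$, $O$ and $R\subset[0,1]$ of actions, observations and rewards, with $k=|A|\ge2$ and $|R|\ge2$. Let $S(n)=\{1,\dots,n\}$. An environment is a map

$$f:S(n)\times A\to S(n)\times O\times R,$$

started in state 1. It responds to each action by changing state and producing an *output* in $O\times R$. An agent chooses actions, possibly at random, from its past actions and outputs. An *informed* agent is also told $n$, the length of the test and the current state. There are no resets. A *word* is a finite sequence of actions.

For $f$ chosen uniformly from all such maps, define

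$$V^\pi(n,M)=\mathbf E\Big(\frac1M\sum_{t=1}^M r_t\Big).$$

With equal time weights, Hibbard's measure is $\sum_{n=L}^H W_nV^\pi(n,M(n))$, where the $W_n$ are weights on machine sizes and $M(n)$ is the time limit.

Let $r$ be uniform on $R$, with mean $\bar r$, and put

$$v_+=\inf_{\theta>0}\frac{\ln(k\,\mathbf E e^{\theta r})}{\theta},\qquad v_-=-\inf_{\theta>0}\frac{\ln(k\,\mathbf E e^{-\theta r})}{\theta}.$$

By Jensen's inequality $v_+$ is at least the expected maximum of $k$ independent rewards, so $v_+>\bar r$. Likewise $v_-<\bar r$. If $k\ge|R|$ then $v_+=\max R$ and $v_-=\min R$.

**Theorem.** For every $\varepsilon>0$ there are constants $\delta,C>0$ and agents $\pi_+,\pi_-$ such that the following hold for all sufficiently large $n$.

(a) If $M\le\delta n^{16/25}$, every informed agent has $|V^\pi(n,M)-\bar r|\le\varepsilon$.

(b) If $M\le\delta n$, every informed agent has $v_--\varepsilon\le V^\pi(n,M)\le v_++\varepsilon$.

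(c) If $M\ge Cn^{16/25}$, then $V^{\pi_+}(n,M)\ge v_+-\varepsilon$ and $V^{\pi_-}(n,M)\le v_-+\varepsilon$.

The agents $\pi_\pm$ see only outputs, are told neither $n$ nor $M$, and compute each action in time polynomial in the length of the history.

The three parts follow from Propositions 3, 4 and 8. Replacing $r$ by $1-r$ exchanges the claims about $v_+$ and $v_-$, so we treat only $v_+$.

Later work on these measures has concentrated on weights derived from Kolmogorov complexity. Such weights give a free lunch in optimization (Everitt, Lattimore and Hutter, 2014) and have been defended as a basis for generalization (Ebtekar, Hutter and Sutherland, 2026). However, the resulting ranking of agents depends on the reference machine (Leike and Hutter, 2015). There are also algorithms that learn automata without resets (Rivest and Schapire, 1993; Freund et al., 1997) and regret bounds for deterministic environments with visible states (Ortner, 2010). These allow arbitrary transition graphs, and their guarantees concern times at least linear in $n$. The agent $\pi_+$ succeeds after visiting only $O(n^{16/25})$ states.

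Apart from elementary probability, we use one outside result (Hammersley, 1974; Kingman, 1975; Biggins, 1976). Put independent copies of $r$ on the edges of the infinite $k$-ary tree, and let $\Gamma_d$ be the largest total on a path of length $d$ from the root. Then $\Gamma_d/d\to v_+$ almost surely. Since rewards are bounded,

$$\mathbf E\,\Gamma_d/d\to v_+ .\tag{1}$$

## 3. Repeated States

The environment can be generated as it is used. Let $(X_i,Y_i)$, $i\ge1$, be independent and uniform in $S(n)\times(O\times R)$, and let $X_0=1$. A step is *fresh* if its state-action pair $(s,a)$ has not been used before. At the $i$-th fresh step set $f(s,a)=(X_i,Y_i)$, and draw *edge $i$* from $s$ to $X_i$. This gives the correct distribution of histories. The agent influences where edges start, but not where they end.

Fix $m$, and let $G$ be the directed graph drawn in the first $m$ steps.

**Definition.** An index $i\in\{0,\dots,m\}$ is *special* if $i=0$, or if $X_i=X_j$ for some other $j\in\{0,\dots,m\}$. A *junction* is a state $X_i$ with $i$ special. For $1\le i\le m$, the *gap* $g(i)$ is the distance from $i$ to the largest special index below $i$.

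Any edge entering a junction has a special index.

**Proposition 1.** Let $i$ be an edge of $G$.

(i) If $i-1$ is not special, then edge $i$ starts at $X_{i-1}$, and only edge $i-1$ enters that state.

(ii) For $1\le\ell\le g(i)$, exactly one walk of length $\ell$ ends with edge $i$.

(iii) If a walk of length $\ell$ starts at a junction and ends with edge $i$, then $g(i)\le\ell$.

**Proof.** If $i-1$ is not special then edge $i-1$ enters a previously unvisited state, so the next step is fresh. No other edge ends at that state. This proves (i), and (ii) follows by induction. If $\ell<g(i)$, the walk in (ii) starts at $X_{i-\ell}$, which is not a junction. This proves (iii). □

We need three counts, none of which depends on the agent:

- $B$ is the number of special indices.
- $Q(y)$ is the number of special $i\ge1$ with $g(i)\le y$.
- $D(y)$ is the number of pairs $1\le i<j\le m$ with $X_i=X_j$, $g(i)\le y$ and $g(j)\le y$.

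Let $\mathcal E$ be the event that no three of $X_0,\dots,X_m$ are equal.

**Proposition 2.** If $\sqrt n\le m\le n$ and $y\ge1$, then $\Pr(\mathcal E)=1-O(m^3/n^2)$ and

$$\mathbf EB=O\Big(\frac{m^2}{n}\Big),\qquad \mathbf E\big(Q(y)1_{\mathcal E}\big)=O\Big(\frac{ym^3}{n^2}\Big),\qquad \mathbf E\big(D(y)1_{\mathcal E}\big)=O\Big(\frac{ym}{n}+\frac{y^2m^4}{n^3}\Big).$$

**Proof.** The claims about $\mathcal E$ and $B$ follow by counting triples and pairs. Call distinct $i,j$ *partners* if $X_i=X_j$. On $\mathcal E$, different pairs of partners are disjoint. Any $q$ specified disjoint pairs are all pairs of partners with probability $n^{-q}$.

For $Q(y)$, let $i$ be counted and put $i'=i-g(i)$. The cases where $i'$ is 0 or is the partner of $i$ contribute $O(ym/n)$. Otherwise $i$ and $i'$ belong to disjoint pairs, which can be chosen in $O(ym^3)$ ways. These contribute $O(ym^3/n^2)$, which dominates because $m^2\ge n$.

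For $D(y)$, the pairs with $i\le y$ or $j-i\le y$ contribute $O(ym/n)$. For any other pair, the indices $i'=i-g(i)$, $i$, $j'=j-g(j)$ and $j$ are distinct and positive. If $i'$ and $j'$ are partners, the contribution is $O(y^2m^2/n^2)$. Otherwise there are three disjoint pairs and the contribution is $O(y^2m^4/n^3)$. The latter again dominates. □

## 4. A No Free Lunch Result

A rough calculation explains the exponent. In $M$ steps there are about $B=M^2/n$ special indices, and an agent can select among known rewards only at about that many places. So a cycle whose mean reward is a constant above $\bar r$ should have length $O(B)$. The proof below shows that at most about $B^4\sqrt M/n$ states lie within that distance upstream of any one state. Only about $B^2$ fresh steps can have a large set upstream. Closing a short cycle therefore requires $B^6\sqrt M/n\gtrsim n$, which is $M\gtrsim n^{16/25}$.

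Counting ancestors to bound the chance of closing a cycle is familiar from lower bounds for testing acyclicity (Chen et al., 2020; Yoshida, 2026). Here we need a sharp count of the ancestors within a given distance.

**Proposition 3.** Fix $0<\delta<1$. Uniformly over informed agents and $M\le\delta n^{16/25}$,

$$|V^\pi(n,M)-\bar r|\le O(\delta)+o(1)$$

as $n\to\infty$, where the implied constant is absolute.

**Proof.** Put $u=n^{1/25}$. If $M\le u^{10}$, then $X_0,\dots,X_M$ are distinct with probability $1-o(1)$. The outputs are then $Y_1,\dots,Y_M$, so $V^\pi=\bar r+o(1)$. Now assume $M>u^{10}$ and set

$$m=\lfloor\delta u^{16}\rfloor,\qquad x=\lfloor u^7\rfloor,\qquad y=\lfloor u^6\rfloor.$$

Let the agent continue arbitrarily to step $m$. By Proposition 2 and Markov's inequality, with probability $1-O(\delta)-o(1)$,

$$\mathcal E\text{ holds},\qquad B\le\delta u^7,\qquad Q(y)\le u^4,\qquad D(x)\le u^3.\tag{2}$$

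*Few states are close upstream.* Assume (2) and fix a state $s$. Consider the states from which $s$ can be reached in $G$ in fewer than $x$ steps. Choose shortest paths from them that form a tree directed toward $s$. Each node has at most two incoming tree edges. Call it a *fork* if it has two. Forks are junctions. If there are $q$ forks, the tree has $q+1$ leaves and at most $(q+1)x$ nodes.

Suppose $q\ge1$. From each fork except the one nearest $s$, follow the tree to the next fork, and call this path a *link*. The $q-1$ links are edge-disjoint. By Proposition 1(iii), a link of length $\ell$ ends with a special edge of gap at most $\ell$. So at most $Q(y)$ links have length at most $y$.

For the same reason, there are at most $D(x)$ forks at which two links end. The tree formed by the links thus has at most $D(x)+1$ leaves and total length at most $(D(x)+1)x$. This bounds the number of links longer than $y$, and gives

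$$q\le1+Q(y)+(D(x)+1)\,x/y=O(u^4).$$

Hence at most $cu^{11}$ states can reach $s$ in fewer than $x$ steps, for an absolute constant $c$.

*Short cycles are unlikely.* Just before edge $j$ is drawn, let $I_j$ be the set of states that can reach its starting state in fewer than $x$ steps along existing edges. If $G$ has a cycle of length at most $x$, then the last edge $j$ drawn on it satisfies $X_j\in I_j$. Given the past, $X_j\in I_j$ has probability $|I_j|/n$.

Call $j$ *wide* if $|I_j|>x$. By Proposition 1(ii), a wide edge has $g(j)<x$. So under (2) there are at most $Bx\le\delta u^{14}$ wide edges, and each has $|I_j|\le cu^{11}$.

Take a union bound over all edges that are not wide, and over the first $\lfloor\delta u^{14}\rfloor$ wide edges with $|I_j|\le cu^{11}$. Membership in these classes is determined before $X_j$ is read. The probability that (2) holds and $G$ has a cycle of length at most $x$ is therefore at most

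$$\frac{mx}{n}+\frac{\delta u^{14}\cdot cu^{11}}{n}=c\delta+o(1).$$

*Without short cycles there is little gain.* Let $Z_i$ be the reward in $Y_i$ minus $\bar r$, and put

$$T_i=\sup_{\ell\ge0}\big(|Z_{i+1}+\dots+Z_{i+\ell}|-\delta\ell\big).$$

Hoeffding's lemma gives $\mathbf Ee^{8\delta(\pm Z_i-\delta)}\le1$. The maximal inequality for nonnegative supermartingales then gives $\Pr(T_i>z)\le2e^{-8\delta z}$. Hence $\mathbf ET_i\le1/(4\delta)$ and $\mathbf E\max_{i\le m}T_i=O(\delta^{-1}\log n)$.

Suppose $G$ has no cycle of length at most $x$. Then any $x$ consecutive steps use distinct edges. Cut such a walk before each edge $j$ for which $j-1$ is special. By Proposition 1(i), each piece consists of consecutively numbered edges. The pieces after the first begin just after distinct special indices. So the total reward of the walk differs from $x\bar r$ by at most

$$\delta x+\max_{i\le m}T_i+\sum_{i\text{ special}}T_i .$$

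This bound is the same for every such walk. The $T_i$ are independent of the set of special indices, and $\mathbf EB=O(\delta^2u^7)$, so its expectation is $(O(\delta)+o(1))x$.

Divide the test into blocks of $x$ steps. The incomplete block contributes at most $x/M=o(1)$ to the error. The event that a short cycle exists contributes $O(\delta)+o(1)$. □

The same bound holds for a uniformly random $n$-state Turing machine that makes one transition per interaction. Regard the scanned symbol as part of the action, regard the written symbol and head movement as part of the observation, and let the agent keep the tape.

The next proposition limits what can be gained in longer tests.

**Proposition 4.** Fix $v>v_+$. Uniformly over informed agents and $M\ge1$,

$$V^\pi(n,M)\le v+O(M/n)+o(1).$$

**Proof.** As above, we may assume $M>n^{2/5}$. Choose $\theta>0$ with $\lambda=k\,\mathbf Ee^{\theta(r-v)}<1$. The *excess* of a walk is its total reward minus $v$ times its length. A sequence of $\ell$ independent rewards has excess at least $z$ with probability at most $(\lambda/k)^\ell e^{-\theta z}$. Summing over starting states and words shows that, with probability $1-O(1/n)$, no simple path of $f$ has excess above $2\theta^{-1}\ln n$.

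Call a simple cycle *rich* if its excess is positive. Condition on the history when a state $s$ is first visited. The values of $f$ at $s$ and at unvisited states are still independent and uniform. A given word traces a simple cycle from $s$ through unvisited states with probability at most $1/n$. So $s$ lies on a rich cycle avoiding all earlier states with probability at most $\sum_{\ell\ge1}\lambda^\ell/n$.

If the agent meets a rich cycle, the first state of that cycle that it visits has this property. So it meets one with probability $O(M/n)$. Its walk decomposes into simple cycles and one simple path. Outside the exceptional events, its total excess is therefore $O(\log n)=o(M)$. □

## 5. Navigating Without Seeing States

In this section the agent is assumed to have a power of two $u$ with $u^{25}=\Theta(n)$. The next section shows how it obtains one. Put

$$h=200\log_2u,\qquad m=\lfloor n^{13/20}\rfloor,$$

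so that $2^h=\Theta(n^8)$ and $u^{16}=o(m)$. The number $m$ is used only in the analysis.

Fix an action $a$. The *signature* of a state is the sequence of outputs produced by playing $a$ from it $h$ times. Recognizing states by short signatures is a standard idea for randomly labeled automata (Freund et al., 1997).

A *probe* plays a uniformly random word of length $h$, and then plays $a$ for $2h-1$ steps. The $h$ windows of length $h$ in this second part give $h$ *readings* of signatures. For $\ell\ge h$, a *ray of length $\ell$* is a sequence of $\lceil\ell/h\rceil$ probes. It takes at most $6\ell$ steps.

**Definition.** A history, including its hidden states, is *regular* if it has fewer than $m$ steps and:

(i) its edges contain at most $2(m+1)$ walks of length $h$;

(ii) any two readings of the same signature $\sigma$ ended in the same state, which we call $e(\sigma)$.

**Proposition 5.** For any agent, with probability $1-o(1)$ the history is regular at every time before $m$. This holds simultaneously for the boundedly many possible values of $u$.

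**Proof.** Since $hm^3/n^2\to0$, Proposition 2 lets us assume $\mathcal E$ and $Q(h)=0$. By Proposition 1(iii), no walk of length between 1 and $h$ then both starts and ends at a junction. Trace a walk of length $h$ backward from its last state. There is a choice at most once, and it is between two edges. This gives (i).

Every cycle of $G$ contains a junction, namely the first of its states to be visited. So $G$ has no cycle of length at most $h$.

Write $sa^i$ for the state reached from $s$ by $i$ plays of $a$. If (ii) fails, there are states $s,s'$ with equal signatures such that, for $0\le i<h$, the states $sa^i$ are distinct and $sa^i\ne s'a^i$. Fix $s,s'$ and condition on state transitions with these two properties. Equality of the signatures requires each of at least $h$ distinct outputs of $f$ to equal some other output. The graph of these equations has a spanning forest with at least $h/2$ edges, so they hold with probability at most $2^{-h/2}$. Finally, $n^2\,2^{-h/2}\to0$. □

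From now on, the analysis stops at the first irregular history and counts that stop as completion of any task in progress. Probabilities and expected times are conditional on an arbitrary regular history. We often use the following form of Wald's identity. If each trial has conditional success probability at least $p$ and conditional expected length at most $T$, then $q$ successes take at most $qT/p$ steps in expectation.

**Proposition 6.** Let $\Sigma$ be a set of signatures already read, and let $n$ be large.

(i) With probability at least $1/2$, a ray of length $\ell$ reads at least $\ell/2$ distinct new signatures.

(ii) A probe reads a member of $\Sigma$ with probability at least $h|\Sigma|/(2n)$. A ray of length $\ell$ does so with probability $\Omega(\min\{1,\ell|\Sigma|/n\})$.

**Proof.** The random word of a probe contains no fresh step with probability at most $2(m+1)2^{-h}=o(1)$. After the first fresh step, steps remain fresh until one enters a visited state. Each does so with probability $O(m/n)$, and $hm/n\to0$.

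So with probability $1-o(1)$ the last $2h-1$ outputs of the probe are consecutive unread $Y_i$. The probability that one of their windows equals another, or equals an earlier signature, is $O(hm2^{-h})$. Each probe therefore gives $h$ new signatures with conditional probability $1-o(1)$. Markov's inequality, applied to the number of probes that do not, proves (i).

For (ii), choose for each member of $\Sigma$ a visited state with that signature. These $|\Sigma|$ states are distinct. For $1\le i\le h$, consider the event that the random word contains a fresh step, and that from this step on the first entry to a visited state comes at the start of window $i$ and is to a chosen state. These $h$ events are disjoint. Each has probability $(1-o(1))|\Sigma|/n$ and implies a reading in $\Sigma$. The bound for a ray follows by repeating the bound for a probe. □

**Definition.** A *funnel* consists of a state called its *top*, a set $\Sigma$ of signatures already read, and for each $\sigma\in\Sigma$ a word, known to the agent, that leads from $e(\sigma)$ to the top. Its *size* is $|\Sigma|$ and its *depth* is the greatest length of these words.

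To reach the top, the agent probes until it reads some $\sigma\in\Sigma$, abandons the probe at that moment, and plays the word for $\sigma$. By Proposition 6 the expected number of steps is

$$O(n/\text{size}+\text{depth}).\tag{3}$$

The agent needs only signatures and words for this, and never the names of states.

Funnels can be combined by leading their tops to a common state. We merge them in pairs, as in the diamond structures used to attack hash functions (Kelsey and Kohno, 2006; Blackburn, Stinson and Upadhyay, 2012; Kortelainen and Kortelainen, 2013). The factor $\sqrt{nP}$ below comes from that construction. An attacker of a hash function can restart from any known state for free, whereas our agent must travel there.

**Proposition 7.** Let $P\ge8$ be a power of two, with $hP^{1/4}\le\ell\le u^9$ and $P\ell^2\le u^{25}$. Suppose a list of $P$ states has the following property. For any $\eta>0$ and any sublist of at least $\eta P$ entries, the agent can at any later time reach a member of the sublist, knowing which, in $O(u^9/\eta)$ expected steps. Then in

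$$O\big(u^9\sqrt{nP}/\ell\big)$$

expected steps it can find words of length $O(\ell)$ that lead from $P/4$ entries of the list to one state.

**Proof.** For $j\ge0$ put

$$p_j=2^{-j}P,\qquad \ell_j=2^{-j/4}\ell,\qquad \eta_j=2^{-j/16}/200,\qquad z_j=\sqrt{u^{25}/p_j}.$$

There is one round for each $j$ with $p_j\ge8$. In these rounds $h\le\ell_j\le z_j$.

At the start of round $j$ there are $P_j\le p_j$ disjoint *groups* of $2^j$ entries. Each group has a meeting state, and known words leading there from its entries. Initially each entry is a group. Round $j$ will lengthen the words by at most $6\ell_j$, so they always have length $O(\ell)$.

Given at least $\eta_jp_j$ groups, the agent can go to the meeting state of one of them and play a ray of length $\ell_j$. Call this a *trial*. It takes $O(u^9/\eta_j)$ expected steps.

In the first half of the round, each group collects a set of signatures called its *fan*, initially empty. A fan is *full* when it has at least $z_j$ members. While more than $\eta_jp_j$ fans are not full, make a trial among their groups. Add the new signatures to the fan of the group reached, and record the words from its meeting state to their end states. When this process ends, discard the groups whose fans are not full. The fans are disjoint. By Proposition 6(i), the expected number of trials is $O(p_jz_j/\ell_j)$.

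In the second half, while more than $\eta_jp_j+1$ of the remaining groups are unpaired, make a trial among them. If the ray reads a signature $\sigma$ in the fan of another unpaired group, pair these two groups, with new meeting state $e(\sigma)$. Words from both old meeting states to $e(\sigma)$ are known. By Proposition 6(ii), a trial succeeds with probability

$$\Omega\big(\min\{1,\ \ell_j\eta_jp_jz_j/n\}\big)=\Omega(\eta_j\ell_j/z_j).$$

At most $p_j$ successes are needed. At the end, discard the unpaired groups.

The expected length of the round is

$$O\Big(\frac{u^9p_jz_j}{\eta_j^2\ell_j}\Big)=O\Big(2^{-j/8}\,\frac{u^9\sqrt{nP}}{\ell}\Big),$$

and these bounds sum to the one claimed. Counting the discarded groups gives

$$P_{j+1}/p_{j+1}\ge P_j/p_j-2\eta_j-1/p_j.$$

Over all rounds, $\sum2\eta_j<1/4$ and $\sum1/p_j<1/4$. So a group survives to the level where $p_j=4$, and it has $P/4$ entries. □

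## 6. A Free Lunch Result

The agent first builds a funnel that serves as a reset. With it, the agent builds a second funnel, of size $\Omega(u^{11})$ and depth $O(u^7)$, matching the upstream bound in the proof of Proposition 3. It then finds a path of high reward and uses the second funnel to close that path into a loop. The path is found by bounded lookahead, as in search on random trees (Karp and Pearl, 1983; Aldous, 1992).

**Proposition 8.** For every $\varepsilon>0$ there are a constant $C$ and an agent $\pi$ such that

$$V^\pi(n,M)\ge v_+-7\varepsilon$$

for all large $n$ and all $M\ge Cn^{16/25}$. The agent sees only outputs, is told neither $n$ nor $M$, and runs in polynomial time.

**Proof.** The agent works in six stages. If an instruction cannot be carried out, it plays $a$ forever. Implied constants may depend on $\varepsilon$, $A$ and $R$.

*Stage 1: estimate $n$.* Fix an integer $b$ with $2^{1-b}\le\varepsilon/2$. Play $a$ until the first time $\tau$ at which the last $\lceil4\log_2\tau\rceil+b$ outputs have also appeared as a block ending earlier. Let $u$ be the largest power of two with $u^{25}\le\tau^2$.

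Let $\rho$ be the first time a state repeats. The first $\rho$ outputs are $Y_1,\dots,Y_\rho$. Two different windows of length $q$ in the sequence $(Y_i)$ agree with probability at most $2^{-q}$, even if they overlap. Hence

$$\Pr(\tau\le\rho)\le\sum_{t\ge1} t\cdot t^{-4}2^{-b}\le\varepsilon/2.$$

After time $\rho$ the outputs repeat earlier ones in order, so $\tau\le2\rho$ when $\rho$ is large. By the birthday estimate, $\rho/\sqrt n$ lies between two positive constants with probability at least $1-\varepsilon/2$. So with probability at least $1-\varepsilon$ we have $\tau=\Theta(\sqrt n)$ and $u^{25}=\Theta(n)$. Condition on such a history. We show that each remaining stage takes $O(u^{16})$ expected steps.

*Stage 2: make a reset.* Play rays of length $u^9$ until $u^7$ of them have each read at least $u^9/2$ new signatures. This takes $O(u^{16})$ expected steps. Each of these rays gives a funnel of depth $O(u^9)$ whose top is the ray's last state. Their signature sets are disjoint.

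Any fraction $\eta$ of these funnels has at least $\eta u^{16}/2$ signatures in total. As in (3), the agent can reach one of their tops in $O(u^9/\eta)$ expected steps. Apply Proposition 7 with $P=u^7$ and $\ell=u^9$. In $O(u^{16})$ expected steps it gives a funnel of size at least $u^{16}/8$ and depth $O(u^9)$. Call its top *home*.

An *experiment* consists of going home and then playing $O(u^7)$ actions. By (3) it takes $O(u^9)$ expected steps. The agent can therefore afford $O(u^7)$ experiments.

*Stage 3: build $u^3$ shallow funnels.* Play rays of length $u^7$ until $u^9$ of them have each read at least $u^7/2$ new signatures. This takes $O(u^{16})$ expected steps. Call these rays *strands*. The first $u^7/4$ new signatures of a strand are its *entrances*, and the next $u^7/4$ are its *exits*. A known word of length at most $6u^7$ leads from the end state of any entrance to that of any exit on the same strand.

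Start with an empty funnel whose top is home, and repeat the following experiment. Go to the current top and play a ray of length $u^6$. If it reads an exit $\sigma$ of an unused strand:

1. Move the top to $e(\sigma)$. Append the part of the ray up to that reading to every word of the funnel, and to the word from home to the top.
2. Add the strand's entrances to the funnel, with their words to $e(\sigma)$.
3. Mark the strand as used.

After $u$ successes the funnel has size $u^8/4$ and depth at most $12u^7$. A known word of length at most $6u^7$ leads from home to its top.

Build $u^3$ such funnels. Only $u^4$ of the $u^9$ strands are ever used, so $\Omega(u^{16})$ exits are always available. By Proposition 6 each experiment succeeds with probability $\Omega(u^{6+16-25})=\Omega(u^{-3})$. The $u^4$ successes take $O(u^7)$ experiments in expectation.

*Stage 4: merge them.* These funnels have disjoint signature sets, and any chosen top can be reached in one experiment. Apply Proposition 7 with $P=u^3$ and $\ell=u^7$. The expected number of steps is $O(u^{9+14-7})=O(u^{16})$. The result is a funnel $\Phi$ of size at least $u^{11}/16$ and depth $\Delta=O(u^7)$. A known word of length $O(u^7)$ leads from home to its top $s_*$.

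*Stage 5: find a path of high reward.* By (1), fix $d$ with $\mathbf E\Gamma_d\ge d(v_+-\varepsilon)$. Put

$$K=\lceil(h+6u^7+\Delta)/\varepsilon\rceil=\Theta(u^7).$$

Choose a uniformly random word $\alpha_0$ of length $h$. For $i=1,\dots,K$, and for every word $\alpha$ of length $d$, go to $s_*$ and play $\alpha_0\cdots\alpha_{i-1}\alpha$. Let $\alpha_i$ be the word $\alpha$ with the greatest reward in these last $d$ steps, breaking ties lexicographically. This takes $k^dK=O(u^7)$ experiments.

As long as the history is regular, the selected path is a function of $f$, $s_*$ and $\alpha_0$. It does not depend on the journeys home. To find its distribution, condition on the history at the end of Stage 4. Reveal the remaining values of $f$ first along $\alpha_0$, and then in the $K$ successive search trees of depth $d$.

By regularity, $\alpha_0$ reaches an unused state-action pair with probability $1-o(1)$. From then on $O(u^7)$ values are revealed. Their next states are all distinct and previously unvisited, except with probability $O(u^7m/n)=o(1)$. So the rewards of $\alpha_1,\dots,\alpha_K$ can be coupled to agree with $K$ independent copies of $\Gamma_d$ with probability $1-o(1)$. By the law of large numbers, their total is at least $Kd(v_+-2\varepsilon)$ with probability $1-o(1)$.

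*Stage 6: close the loop.* Go to $s_*$, play $\alpha_0\cdots\alpha_K$, and play a ray of length $u^7$. Repeat until the ray reads a signature $\sigma$ of $\Phi$. Each experiment succeeds with probability $\Omega(u^{7+11-25})=\Omega(u^{-7})$, so $O(u^7)$ experiments suffice in expectation.

Let $\beta$ be the part of the successful ray up to that reading, and let $\beta'$ be the word of $\Phi$ for $\sigma$. Then

$$\alpha_0\alpha_1\cdots\alpha_K\,\beta\,\beta'$$

leads from $s_*$ back to $s_*$. The agent goes to $s_*$ and repeats this word forever. The word has length $O(u^7)$, and $|\alpha_0|+|\beta|+|\beta'|\le\varepsilon K$. When the reward bound of Stage 5 holds, its mean reward is at least $v_+-3\varepsilon$.

It remains to collect the probabilities. After a successful Stage 1, the expected time until the loop begins or the history becomes irregular is $O(n^{16/25})$. By Markov's inequality this time exceeds $C'n^{16/25}$ with probability at most $\varepsilon$, for a suitable $C'$. For large $n$ we have $C'n^{16/25}<m$, so by Proposition 5 irregularity up to that time has probability $o(1)$.

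Thus, with probability at least $1-3\varepsilon$, the agent is repeating a loop of mean reward at least $v_+-3\varepsilon$ by step $C'n^{16/25}$. Take $C=2C'/\varepsilon$. The search and the last incomplete loop then occupy at most a fraction $\varepsilon$ of the test. Rewards are nonnegative, so $V^\pi\ge v_+-7\varepsilon$.

The agent only generates, stores, compares and concatenates words, and adds rewards. Each action therefore takes polynomial time. □

This completes the proof of the Theorem.

Since $\pi_\pm$ do not depend on $n$, the Theorem applies to Hibbard's mixture over sizes for any weights $W_n$, provided $L$ is large and the condition on $M(n)$ holds for each size. An agent may also toss a biased coin at the start to choose between $\pi_+$ and $\pi_-$. So the set of measured intelligences converges to the point $\bar r$ when $M(n)=o(n^{16/25})$. It converges to the whole interval $[v_-,v_+]$ when $M(n)/n^{16/25}\to\infty$ and $M(n)=o(n)$. If $k\ge|R|$, the last condition is unnecessary.

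Equal time weights are not essential. For nonincreasing weights $w_t$ with sum 1, summation by parts gives

$$\mathbf E\sum_t w_tr_t=\sum_M M(w_M-w_{M+1})\,V^\pi(n,M),$$

which is an average over test lengths. For a geometric discount $\gamma$ the coefficients are $M(1-\gamma)^2\gamma^{M-1}$. All but an arbitrarily small part of their mass lies within constant factors of $1/(1-\gamma)$. So the Theorem holds for discounted reward with $1/(1-\gamma)$ in place of $M$, after adjusting the constants.

## 7. Conclusion

Equal weights on all FSMs of each size give a measure that separates agents without a choice of universal Turing machine. Hibbard's conclusion that unequal weights are necessary thus depends on his exclusion of repeated states. Yet an approximate tie survives without that exclusion, long after states begin to repeat. It ends at order $n^{16/25}$ steps, when an agent can first close a short cycle of well-chosen transitions. Neither seeing the state nor unlimited computation changes this order.

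Two finer questions remain open. One is the limiting best score when $M/n^{16/25}$ tends to a positive constant. The other is the best score when $|A|<|R|$ and $M$ is of order $n$ or larger, where rare short cycles with mean reward above $v_+$ may come within reach.
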